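# When Is the Existence of H-Efficient Points Due to Scalarization? A Dichotomy for Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Summary:** Call a set $H$ of nonzero positive vectors admissible if every nonempty lower bounded set has an $H$-efficient point. We show that three properties of a Banach lattice coincide: every admissible set has an increasing real valued scalarization on the positive cone; every order bounded admissible set has an admissible convex hull, and hence a linear scalarization; the lattice is exhausted by a finite chain of closed ideals with regular quotients. In every other Banach lattice, admissibility of the subsets of a suitable order bounded sequence is a complete coanalytic condition, and no countable ordinal bounds the values needed to scalarize these subsets. The lattice hypothesis cannot be dropped.

**AMS 2020 Subject Classification:** Primary: 90C29; Secondary: 46B42, 46B40, 03E15

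**Key words:** $H$-efficient points, scalarization, regular cones, Banach lattices.

## 0. Introduction

Németh [14] introduced $H$-efficiency and characterized, by a summation criterion, the sets $H$ for which every nonempty lower bounded set has $H$-efficient points. We call these sets *admissible*. He proved that the convex hull of a finite dimensional admissible set is admissible, and gave an infinite dimensional counterexample in the space $c$ of convergent sequences [14, Corollary 5.5, Example 5.4].

His counterexample is unbounded. However, a lower bounded section of a set lies in an order interval, and only an order bounded part of $H$ matters in deciding which of its points are $H$-efficient. We therefore ask: *in which spaces does every order bounded admissible set have an admissible convex hull?* By separation, these are the spaces in which a positive linear functional will always produce the $H$-efficient point whose existence admissibility guarantees. An apparently much weaker demand is that some increasing real function should do so, with no convexity or continuity required.

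For Banach lattices we prove that the two demands are equivalent. They are met exactly when there are closed ideals
$$\{0\}=I_0\subset I_1\subset\dots\subset I_n=Y$$
such that each $I_{j+1}/I_j$ is regular, that is, has order continuous norm. Thus $c$ contains no bounded counterexample, while $C[0,1]$ and $\ell^\infty$ contain admissible sets with no real scalarization at all. We assume neither separability nor order completeness.

Later work on $H$-efficiency often takes a separation property as a hypothesis. The variational principles of Bednarczuk and Zagrodny [1] and of Qiu [16] assume that the sum of $H$ and the positive cone is convex and that $0$ lies outside its topological, respectively vector, closure. Han [6] recently obtained existence theorems, and bounds on the length of chains of improvements, when a continuous linear functional has positive infimum on this sum. Our theorem determines the Banach lattices in which such a functional comes for free on each order interval. For a general framework for existence results, see [4].

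The closest result known to us belongs to Banach space theory. By the work of Pełczyński and Szlenk [15] and Cembranos [2], every normalized weakly null sequence in $C(\Omega)$ has a subsequence equivalent to the basis of $c_0$ if and only if some derived set of $\Omega$ of finite order is empty. For $C(\Omega)$, our statement about convex hulls is an order version of that theorem. In a general lattice there are no points to work with, and order bounds cannot be replaced by norm bounds. There is also an analogy with exhaustive submeasures, uniformly exhaustive submeasures and measures [9], [7]. None of these results is used in our proofs.

Sections 1 and 2 contain terminology and elementary facts. Section 3 introduces the regular length of a Banach lattice, and Section 4 treats finite length. After a construction with measures (Section 5), we show in Section 6 that lattices of large length carry sequences which imitate arbitrary graphs. The characterization and the dichotomy are proved in Section 7. Section 8 discusses particular spaces and the role of the lattice structure.

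## 1. Basic Terminology

Throughout, $Y$ is a real Banach space ordered by a closed convex pointed cone $K\ne\{0\}$. We assume that $K$ is *normal*: for some constant $\kappa$, the relation $0\le x\le y$ implies $\|x\|\le\kappa\|y\|$. The cone of positive continuous linear functionals is $K^*$. The space is *regular* if every order bounded monotone sequence converges.

The letter $H$ always denotes a nonempty subset of $K\setminus\{0\}$. A point $x\in M$ is an *$H$-efficient point* of $M\subset Y$ if $(x-H-K)\cap M=\emptyset$. The set $H$ is *admissible* if every nonempty lower bounded set has such a point.

A *sum bound* of a sequence $(h_i)$ in $K$ is a vector $w$ with $h_1+\dots+h_m\le w$ for all $m$. It is then a sum bound of every subsequence and every rearrangement. A sequence with a sum bound cannot repeat a nonzero vector infinitely often. We shall use the following criterion without further mention.

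**Proposition 1.1** (Németh [14, Proposition 5.1]): *The set $H$ is admissible if and only if no sequence in $H$, repetitions allowed, has a sum bound.*

## 2. Convex Hulls and Scalarizations

**Definition 2.1:** A *scalarization* of $H$ is an increasing function $\varphi:K\to\mathbb R$ such that
$$\varphi(x+h)\ge\varphi(x)+1\qquad(x\in K,\ h\in H).$$

Here "increasing" means that $x\le y$ implies $\varphi(x)\le\varphi(y)$. If $M\subset K$, then every $x\in M$ with $\varphi(x)<\inf\varphi(M)+1$ is $H$-efficient. Any lower bounded set can be translated into $K$.

For $y\in K$ put
$$N_H(y)=\sup\{n\ge0\mid h_1+\dots+h_n\le y\text{ for some }h_1,\dots,h_n\in H\}.$$
This measures how many successive improvements by elements of $H$ fit into $[0,y]$.

**Proposition 2.2:** *Consider the assertions:*

- (a) *$\operatorname{co}H$ is admissible;*
- (b) *$\operatorname{dist}(0,\operatorname{co}H)>0$;*
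- (c) *some $f\in K^*$ satisfies $f\ge1$ on $H$;*
- (d) *$H$ has a scalarization;*
- (e) *$N_H$ is finite on $K$;*
- (f) *$H$ is admissible.*

*Then* (a) ⇔ (b) ⇔ (c) ⇒ (d) ⇔ (e) ⇒ (f).

**Proof:** A functional as in (c) is a scalarization. Any scalarization $\varphi$ gives $N_H(y)\le\varphi(y)-\varphi(0)$. If $N_H$ is finite, it is itself a scalarization, and no sequence in $H$ has a sum bound. Thus (c) ⇒ (d) ⇔ (e) ⇒ (f). Applying this to $\operatorname{co}H$ gives (c) ⇒ (a).

If (b) fails, choose $y_i\in\operatorname{co}H$ with $\|y_i\|<2^{-i}$. Then $\sum y_i$ is a sum bound, so (a) fails. If (b) holds, normality gives $\operatorname{dist}(0,\operatorname{co}H+K)>0$. Separation yields a continuous functional $f$ with $f\ge1$ on $\operatorname{co}H+K$, and such an $f$ is positive. ■

If unbounded sets are allowed, the question about convex hulls has a simple and very restrictive answer: the cone must have a bounded base. The argument abstracts Example 5.4 of [14].

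**Proposition 2.3:** *Every admissible set has an admissible convex hull if and only if some $f\in K^*$ satisfies $f(x)\ge\|x\|$ on $K$.*

**Proof:** An admissible set has positive distance from $0$, since otherwise it contains an absolutely summable sequence. So if $f$ exists, a multiple of it satisfies (c) above.

If $f$ does not exist, apply Proposition 2.2 to the set of positive unit vectors. We obtain finite sets $F_n$ of such vectors with $\operatorname{dist}(0,\operatorname{co}F_n)<4^{-n}$. The set $H=\bigcup_n2^nF_n$ meets every order interval in a finite set, so it is admissible. But $\operatorname{dist}(0,\operatorname{co}H)=0$. ■

For an individual order bounded set, neither one-way implication in Proposition 2.2 can be reversed.

**Examples 2.4:** (a) Let $\Omega=\prod_n\{1,\dots,n\}$, and let $H\subset C(\Omega)$ consist of the indicators of the sets $\{\omega\mid\omega_n=i\}$, $1\le i\le n$. Clearly $N_H(1)=\infty$. A sequence in $H$ either repeats a term infinitely often or involves infinitely many coordinates. In both cases its partial sums are unbounded in norm. So $H$ is admissible and has no scalarization.

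(b) We use Schreier's construction [18]. Let $\Omega\subset2^{\mathbb N}$ be the compact space consisting of $\emptyset$ and the finite sets $A$ with $|A|\le\min A$. Put $h_n(A)=1$ if $n\in A$ and $h_n(A)=0$ otherwise, and let $H=\{h_n\mid n\in\mathbb N\}$.

A sum of elements of $H$ bounded by an integer $m$ contains each $h_n$ at most $m$ times. It involves at most $2m$ indices, since the largest $m+1$ of any $2m+1$ indices form a member of $\Omega$. Hence $N_H(m\cdot1)\le2m^2$, and $H$ has a scalarization. However, the convex combination
$$\frac1n\sum_{j=0}^{n-1}2^{-j}\sum_{2^j\le i<2^{j+1}}h_i$$
has norm at most $2/n$. So $\operatorname{co}H$ is not admissible.

## 3. The Regular Length of a Banach Lattice

In Sections 3–7, $Y$ is a Banach lattice and $K$ is its positive cone. We use the following standard facts [13, Sections 1.3, 2.1 and 2.4].

- If $I$ is a closed ideal, then $Y/I$ is a Banach lattice and the quotient map is a lattice homomorphism. For each $x\in K$ there is $f\in K^*$ with $\|f\|\le1$, $f|_I=0$ and $f(x)=\operatorname{dist}(x,I)$.
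- The elements $y$ for which every monotone sequence in $[0,|y|]$ converges form a closed ideal $Y^a$, and $Y^a$ is regular.
- For $u\in K\setminus\{0\}$, the ideal $Y_u=\bigcup_n[-nu,nu]$ is lattice isomorphic to $C(\Omega)$ for a compact Hausdorff space $\Omega$, with $u$ corresponding to $1$.

**Definition 3.1:** The *regular length* $\ell(Y)$ is the least $n$ for which there are closed ideals $\{0\}=I_0\subset\dots\subset I_n=Y$ with every $I_{j+1}/I_j$ regular. If there is no such chain, we put $\ell(Y)=\infty$.

Thus $Y$ is regular exactly when $\ell(Y)=1$. Define closed ideals $J_j$ by
$$J_0=\{0\},\qquad J_{j+1}/J_j=(Y/J_j)^a.$$
Their successive quotients are regular, so
$$\ell(Y)>k\ \Longrightarrow\ J_k\ne Y.\tag{3.1}$$

## 4. Sum Bounds in Lattices of Finite Length

The first lemma is a form of a familiar property of order continuous norms.

**Lemma 4.1:** *Let $I\subset I'$ be closed ideals with $I'/I$ regular. For $r\in I'\cap K$ and $\eta>0$ there is $f\in K^*$ such that $x\in[0,r]$ and $f(x)<1$ imply $\operatorname{dist}(x,I)<\eta$.*

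**Proof:** Otherwise we can choose successively $x_i\in[0,r]$ and $f_i\in K^*$, with $\|f_i\|\le1$ and $f_i|_I=0$, so that
$$f_i(x_i)\ge\eta,\qquad f_j(x_i)<2^{-i}\eta\quad(j<i).$$
By regularity, the classes of $x_j\vee\dots\vee x_m$ converge in $I'/I$ to some $y_j$ as $m\to\infty$. The sequence $(y_j)$ is positive and decreasing. Since $f_j(y_j)\ge\eta$ and $f_j(y_{j+1})\le\eta/2$, it does not converge. This contradicts regularity. ■

**Proposition 4.2:** *Let $\ell(Y)=n<\infty$, $H\subset[0,u]$ and $\operatorname{dist}(0,\operatorname{co}H)=0$. For every $\varepsilon>0$, some sequence in $H$ has a sum bound $(n-1)u+e$ with $e\in K$ and $\|e\|\le\varepsilon$.*

**Proof:** Take a chain as in Definition 3.1 and put
$$Q=\{a\in Y\mid(a-ju)^+\in I_{n-1-j}\text{ for }j=0,\dots,n-1\}.$$
Then $0\in Q$, and every $a\in Q$ satisfies $a\le(n-1)u$. We claim that for $a\in Q$ and $\eta>0$ there are $h\in H$ and $d\in K$ with $\|d\|<n\eta$ and $a+h-d\in Q$.

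Put $r_{-1}=u$ and $r_j=(a-ju)^+$ for $0\le j<n$. Then $r_{j-1}\in I_{n-j}$. Apply Lemma 4.1 to $r_{j-1}$ and the pair $I_{n-1-j}\subset I_{n-j}$, and let $f$ be the sum of the $n$ functionals obtained. By Proposition 2.2 there is $h\in H$ with $f(h)<1$.

For each $j$ we can therefore find $z_j\in I_{n-1-j}$ such that $d_j=|h\wedge r_{j-1}-z_j|$ has norm less than $\eta$. Since $h\le u$, the vector $(a+h-ju)^+$ is at most both $r_j+h$ and $r_j+r_{j-1}$. Consequently
$$(a+h-ju)^+\le r_j+h\wedge r_{j-1}\le r_j+|z_j|+d_j.$$
With $d=\sum_jd_j$ we obtain $(a+h-d-ju)^+\le r_j+|z_j|\in I_{n-1-j}$, which proves the claim.

Starting from $0$, repeated use of the claim gives $h_i\in H$ and $e_i\in K$ with $\|e_i\|<2^{-i}\varepsilon$ and $\sum_{i\le m}(h_i-e_i)\in Q$ for all $m$. Take $e=\sum_ie_i$. ■

## 5. Thin Sequences of Measures

Let $\Omega$ be a compact Hausdorff space. A *measure* is a finite positive Radon measure on $\Omega$, and $\mu(g)$ denotes an integral. Sets of measures carry the topology of pointwise convergence on $C(\Omega)$. Recall that
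$$(\psi\wedge\nu)(1)=\inf\{\psi(1-g)+\nu(g)\mid g\in C(\Omega),\ 0\le g\le1\}.\tag{5.1}$$
For fixed $\nu$, this is a subadditive and upper semicontinuous function of $\psi$.

**Definition 5.1:** A sequence $(\psi_n)$ of measures is *thin* if $(\psi_n\wedge\nu)(1)\to0$ for every measure $\nu$.

**Lemma 5.2:** *If $(\psi_n\wedge\sum_{m<n}\psi_m)(1)\to0$, then $(\psi_n)$ is thin. In particular, a sequence of mutually singular measures is thin.*

**Proof:** Given $\nu$, put $a_n=\psi_n\wedge\nu$ and $b_n=a_1\vee\dots\vee a_n\le\nu$. Then $a_n=(b_n-b_{n-1})+a_n\wedge b_{n-1}$, and the masses of both summands tend to $0$. ■

**Lemma 5.3:** *For each $l\in\mathbb N$ let $\sigma_l$ be a thin sequence converging to $\lambda_l$. Let $\mu$ be a measure and $\varepsilon>0$. There are $g_n\in C(\Omega)$ with $0\le g_n\le1$, and terms $\theta_n^l$ of $\sigma_l$ $(n\ge l)$, with the following properties. For every $l$ and every infinite $A\subset\mathbb N$, writing*
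$$\pi_A=\prod_{m\notin A}(1-g_m),$$
*we have:*

- (i) $\mu(1-\pi_A)\le\varepsilon$;
- (ii) $\theta_n^l(1-g_n)\to0$ *as* $n\to\infty$;
- (iii) *for all $a,b\in C(\Omega)$, $\ \theta_n^l((a\pi_A+b)^+)\to\lambda_l((a\pi_A+b)^+)$ as $n\to\infty$ in $A$.*

**Proof:** Suppose the choices have been made for all indices less than $n$, and put
$$\rho_n=\varepsilon^{-1}\mu+\sum_{l\le n}\lambda_l+\sum_{l\le m<n}\theta_m^l.$$
For each $l\le n$ choose a term $\theta_n^l$ of $\sigma_l$, of index at least $n$, such that
$$(\theta_n^l\wedge\rho_n)(1)<2^{-n}/n,\qquad\theta_n^l(g_m)<\lambda_l(g_m)+2^{-m}\quad(m<n).$$
By subadditivity and (5.1), there is a continuous $g_n$ with values in $[0,1]$ such that
$$\sum_{l\le n}\theta_n^l(1-g_n)+\rho_n(g_n)<2^{-n}.$$
This gives (ii). It also gives (i), because $1-\pi_A\le\sum_mg_m$.

For $m,n\ge l$ with $m\ne n$ we have
$$\lambda_l(g_m)<2^{-m},\qquad\theta_n^l(g_m)<2^{1-m}.\tag{5.2}$$
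The first inequality holds because $\lambda_l\le\rho_m$. The second follows from the choice of $\theta_n^l$ if $m<n$, and from $\theta_n^l\le\rho_m$ if $m>n$.

For $N\ge l$ let $\pi_{A,N}$ be the product of the factors of $\pi_A$ with $m\le N$. It is continuous, and
$$0\le\pi_{A,N}-\pi_A\le\sum_{m>N,\ m\notin A}g_m.$$
By (5.2), this difference has integral at most $2^{1-N}$ with respect to $\lambda_l$ and to every $\theta_n^l$ with $n\in A$. Since $\theta_n^l\to\lambda_l$, assertion (iii) holds with $\pi_{A,N}$ in place of $\pi_A$. Letting $N\to\infty$ completes the proof. ■

## 6. Sequences Governed by a Graph

Let $G$ be a graph on $\mathbb N$. A set of vertices is a *clique* if any two distinct members are adjacent, and *independent* if no two are. A *$G$-sequence under $v$* is a sequence $(h_n)$ in $[0,v]$ with $\sum_{n\in F}h_n\le v$ for every finite clique $F$.

For $C>0$ consider the following property of $Y$.

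> $W(C)$: There is $v\in K$ with $\|v\|\le1$ such that every graph $G$ has a $G$-sequence $(h_n)$ under $v$ for which, whenever $A$ is infinite and independent, every sum bound of $(h_n)_{n\in A}$ has norm at least $C$.

The last condition is satisfied, in particular, when there is no sum bound.

**Proposition 6.1:** *If $k$ is an integer and $0<C<k<\ell(Y)$, then $Y$ has property $W(C)$.*

The proof takes the rest of this section. By (3.1), choose $u\in K\setminus J_k$ with $\|u\|=1$. Identify $Y_u$ with $C(\Omega)$ and $u$ with $1$. The symbol $\|\cdot\|$ still denotes the norm of $Y$. Put
$$D=\{\mu\ge0\mid\mu(x)\le\|x\|\text{ for all }0\le x\in Y_u\},\qquad D_j=\{\mu\in D\mid\mu|_{J_j\cap Y_u}=0\}.$$
These sets are convex and compact. They are also *hereditary*: with a measure, they contain every smaller measure. Their elements have mass at most $1$. We have $D_0=D$, and $D_k\ne\{0\}$ because $u\notin J_k$.

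We say that $\mu$ is *absolutely continuous* with respect to a countable family of measures if every Borel set which is null for all of them is null for $\mu$. Put $B_0=D$. Let $B_{j+1}$ consist of those $\mu\in D$ which are absolutely continuous with respect to some countable family of limits of thin sequences in $B_j$. In particular, every such limit belongs to $B_{j+1}$.

All our $G$-sequences will have the form
$$h_n=v\,g_n\prod_{\substack{m<n\\ m\text{ adjacent to }n}}(1-g_m),\tag{6.1}$$
where $v,g_n\in C(\Omega)$, $v\ge0$ and $0\le g_n\le1$. For a finite clique $F$, telescoping gives
$$\sum_{n\in F}h_n\le v\Big(1-\prod_{n\in F}(1-g_n)\Big)\le v.$$
If $A$ is independent, then pointwise
$$h_n\ge v\,g_n\,\pi_A\qquad(n\in A).\tag{6.2}$$

**Lemma 6.2:** *If $B_k\ne\{0\}$, then $W(C)$ holds.*

**Proof:** Take $0\ne\mu\in B_k$ and put $\beta=\sup\{\mu(x)\mid0\le x\in Y_u,\ \|x\|\le1\}$, so that $0<\beta\le1$. Since $C<k$, there are $0\le v\in Y_u$ with $\|v\|\le1$, and $\varepsilon>0$, such that
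$$k\,(\mu(v)-\varepsilon\max_\Omega v)\ge C\beta.\tag{6.3}$$

Descending through the definition of $B_k$, we find countable sets $P_j\subset B_j$ for $0\le j\le k$, with $P_k=\{\mu\}$, and convergent thin sequences $\sigma_l$, $l\in\mathbb N$, with this property: each member of $P_{j+1}$ is absolutely continuous with respect to the limits of those $\sigma_l$ which lie in $P_j$. Apply Lemma 5.3 and, given $G$, define $h_n$ by (6.1).

Let $A$ be infinite and independent, and let $w\in Y$ be a sum bound of $(h_n)_{n\in A}$. Put $w'=w\wedge kv$, which belongs to $C(\Omega)$. For finite $F\subset A$ put
$$\Phi_{j,F}=\Big(\pi_A\,v\,\big(j+\sum_{m\in F}g_m\big)-w'\Big)^+.$$
We prove by induction on $j$ that
$$\nu(\Phi_{j,F})=0\quad\text{whenever }\nu\in P_j\text{ and }|F|\le k-j.\tag{6.4}$$
For $j=0$ this follows from (6.2), since $\sum_{m\in F}h_m\le w'$ when $|F|\le k$.

Assume (6.4) for some $j<k$. Let $|F|\le k-j-1$, and let $\sigma_l$ lie in $P_j$. For $n\in A\setminus F$,
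$$\Phi_{j+1,F}\le\Phi_{j,F\cup\{n\}}+v(1-g_n).$$
Integrate with respect to $\theta_n^l\in P_j$. The first term on the right has integral $0$. By (ii) and (iii) of Lemma 5.3, letting $n\to\infty$ in $A$ gives $\lambda_l(\Phi_{j+1,F})=0$. Absolute continuity now yields (6.4) for $j+1$.

Taking $j=k$ and $F=\emptyset$, we obtain
$$k\,\mu(\pi_Av)\le\mu(w')\le\beta\|w\|.$$
By Lemma 5.3 (i) and (6.3), the left side is at least $C\beta$. ■

The next proof begins with a splitting argument of the kind used by Hagler and Johnson [5]. The passage to a family of singular measures without isolated points follows an idea of Rosenthal [17].

**Lemma 6.3:** *If $D$ is not sequentially compact, then $W(C)$ holds.*

**Proof:** Let $(\psi_n)$ be a sequence in $D$ with no convergent subsequence. For infinite $M\subset\mathbb N$ put
$$o(M)=\sup_{z\in C(\Omega),\ 0\le z\le1}\Big(\limsup_{n\in M}\psi_n(z)-\liminf_{n\in M}\psi_n(z)\Big).$$
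If every infinite set had infinite subsets with arbitrarily small $o$, diagonalization would give a convergent subsequence. So there are $\gamma>0$ and an infinite set $M_\emptyset$ such that $o(M)>\gamma$ for all infinite $M\subset M_\emptyset$.

For finite binary words $s$, choose recursively continuous functions $0\le z_s\le1$ and infinite sets $M_{s0},M_{s1}\subset M_s$ with
$$\psi_n(z_s)-\psi_m(z_s)>\gamma\qquad(n\in M_{s0},\ m\in M_{s1}).$$
For each infinite binary word $b$, compactness gives $\chi_b\in D$ lying in the closure of $\{\psi_n\mid n\in M_s\}$ for every initial segment $s$ of $b$.

The uniformly closed unital algebra generated by the $z_s$ is a space $C(L)$ with $L$ compact and metrizable. The restrictions of the $\chi_b$ to $C(L)$ form an uncountable set of measures on $L$, with mutual distances at least $\gamma$ in total variation. On the other hand, the measures on $L$ which are absolutely continuous with respect to a given countable family form a separable set in that norm. So, given any countable family, some restricted $\chi_b$ has a nonzero singular part.

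Recursion on the countable ordinals now gives uncountably many nonzero, mutually singular measures on $L$, each dominated by a restricted $\chi_b$. For some $\delta>0$, uncountably many of them have mass greater than $\delta$. They lie in a compact metrizable space, so among them is a nonempty countable set $P$ without isolated points. Note that
$$\nu(x)\le\|x\|\qquad(\nu\in P,\ 0\le x\in C(L)).\tag{6.5}$$

For each member of $P$, fix a sequence of distinct members of $P$ converging to it. These sequences are thin by Lemma 5.2. Apply Lemma 5.3 on $L$ to them, with some $\mu\in P$ and $0<\varepsilon<\mu(1)-\delta$. Given $G$, define $h_n$ by (6.1) with $v=1$.

Let $A$ be infinite and independent. We claim that for each $j\ge0$ there are $\nu\in P$ and a finite $F\subset A$ with
$$\nu(\pi_A)>\delta,\qquad\nu\Big(\pi_A\sum_{m\in F}g_m\Big)\ge j\delta.$$
For $j=0$ take $\nu=\mu$ and $F=\emptyset$. Given $\nu$ and $F$, choose $l$ with $\lambda_l=\nu$. By (ii) and (iii), as $n\to\infty$ in $A\setminus F$,
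$$\theta_n^l(\pi_A)\to\nu(\pi_A),\qquad\theta_n^l\Big(\pi_A\sum_{m\in F\cup\{n\}}g_m\Big)\to\nu\Big(\pi_A\sum_{m\in F}g_m\Big)+\nu(\pi_A)>(j+1)\delta.$$
Thus $\theta_n^l$ and $F\cup\{n\}$ serve for $j+1$ when $n$ is large.

By (6.2) and (6.5), the finite sums of $(h_n)_{n\in A}$ are unbounded in norm. This sequence therefore has no sum bound. ■

**Lemma 6.4:** *If $D$ is sequentially compact and $B_k=\{0\}$, then $D_j\subset B_j$ for all $j$.*

**Proof:** The assertion holds for $j=0$. Suppose that $D_j\subset B_j$ and that $\mu\in D_{j+1}\setminus B_{j+1}$.

Choose a countable family of limits of thin sequences in $B_j$ for which the absolutely continuous part of $\mu$ has the largest possible mass. The maximum is attained, since we may take countable unions of families. The singular part $\tau$ of $\mu$ is nonzero, belongs to $D_{j+1}$, and is singular to every limit of a thin sequence in $B_j$. The set
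$$E=\{\psi\in D_j\mid\psi\wedge\tau=0\}$$
is convex and hereditary, and
$$\text{every limit of a thin sequence in }D_j\text{ belongs to }E.\tag{6.6}$$

*Step 1: $E$ is closed.* Let $\chi\in\overline E$ and $\tau_0=\chi\wedge\tau$. We must show that $\tau_0=0$. Multiplication by a continuous function with values in $[0,1]$ preserves $E$, and hence $\overline E$. The density of $\tau_0$ with respect to $\chi$ can be approximated in $L^1(\chi)$ by such functions. Hence $\tau_0\in\overline E$.

We show by induction that $\tau_0\in\overline{E\cap B_r}$ for all $r$. The case $r=0$ has just been proved. Assume it for $r$, and let $U$ be a closed neighbourhood of $\tau_0$. We can choose successively $\psi_n\in U\cap E\cap B_r$ with
$$\Big(\psi_n\wedge\sum_{m<n}\psi_m\Big)(1)<1/n.$$
Indeed, the left side is upper semicontinuous in $\psi_n$ and vanishes at $\tau_0$. The sequence is thin by Lemma 5.2, and it has a convergent subsequence. The limit lies in $U\cap B_{r+1}$, and in $E$ by (6.6). This completes the induction. For $r=k$ we get $\tau_0=0$.

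*Step 2: there is $z\in[0,u]$ with $\tau(z)>0$ and $\psi(z)=0$ for all $\psi\in E$.* Let $Z$ be the closure of $Y_u$ in $Y$. The unit ball of $Z^*$ consists of the signed measures $\psi$ with $|\psi|\in D$, and its weak\* topology is that of pointwise convergence on $C(\Omega)$. The linear subspace
$$V=\{\psi\in Z^*\mid|\psi|\in tE\text{ for some }t>0\}$$
meets this ball in $\{\psi\mid-\chi\le\psi\le\chi\text{ for some }\chi\in E\}$, which is compact by Step 1. By the Krein–Šmulian theorem, $V$ is weak\* closed.

Since $\tau\notin V$, some $y\in Z$ is annihilated by $V$ and has $\tau(y)\ne0$. For $\psi\in E$ we have $\psi(|y|)=\sup\{\chi(y)\mid|\chi|\le\psi\}=0$. Put $z=|y|\wedge u$. Then $\tau(z)>0$, because $|y|\wedge nu\le nz$ and $|y|\wedge nu\to|y|$ in $Z$.

*Step 3: a contradiction.* Since $\tau\in D_{j+1}$, we have $z\notin J_{j+1}$. Let $\dot z$ be the class of $z$ in $Y/J_j$. Then $[0,\dot z]$ contains a monotone sequence which does not converge. Taking differences, we find $\delta>0$ and positive $\xi_n\in Y/J_j$ with $\|\xi_n\|\ge\delta$ and with sum bound $\dot z$.

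Choose positive representatives $y_n$ of $\xi_n$ and put $x_n=y_n\wedge(z-\sum_{m<n}x_m)$. Then $x_n\ge0$ represents $\xi_n$, and $z$ is a sum bound of $(x_n)$. Choose $f_n\in D_j$ with $f_n(x_n)\ge\delta$, and let $\psi_n\in D_j$ be the measure with density $x_n$ with respect to $f_n$.

For any measure $\nu$ and any $\eta>0$, formula (5.1) with $g=\min(1,x_n/\eta)$ gives
$$(\psi_n\wedge\nu)(1)\le\eta+\nu(x_n)/\eta.$$
Since $\sum_n\nu(x_n)\le\nu(z)$, the sequence $(\psi_n)$ is thin. By the Cauchy–Schwarz inequality,
$$\psi_n(z)\ge f_n(x_n^2)\ge\delta^2.$$
A subsequence converges to some $\lambda$, and $\lambda(z)\ge\delta^2$. But $\lambda\in E$ by (6.6), contrary to Step 2. ■

**Proof of Proposition 6.1:** Suppose that $W(C)$ fails. By Lemmas 6.2 and 6.3, the hypotheses of Lemma 6.4 hold. Hence $D_k\subset B_k=\{0\}$, which contradicts $u\notin J_k$. ■

## 7. Scalarization and Finite Length

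**Theorem 7.1:** *Let $Y$ be a Banach lattice with $\ell(Y)=\infty$. There is $u\in K$ such that every graph $G$ on $\mathbb N$ has a $G$-sequence $(h_n)$ of nonzero vectors under $u$ with the following property: for nonempty $A\subset\mathbb N$, the set $\{h_n\mid n\in A\}$ is admissible if and only if $A$ contains no infinite clique.*

**Proof:** By Proposition 6.1, $W(4^i)$ holds for every $i\in\mathbb N$. Let $v_i$ be the corresponding vector and, given $G$, let $(h_n^i)_n$ be the corresponding sequence. Fix $e\in K\setminus\{0\}$ and put
$$u=e+\sum_i2^{-i}v_i,\qquad h_n=2^{-n}e+\sum_i2^{-i}h_n^i.$$
This is a $G$-sequence of nonzero vectors under $u$. Along an infinite clique it has the sum bound $u$. Along an infinite independent set it has no sum bound $w$, since we would have $2^i\|w\|\ge4^i$ for all $i$.

A sequence in $\{h_n\mid n\in A\}$ with a sum bound involves infinitely many indices. By Ramsey's theorem, these contain an infinite clique or an infinite independent set. The second case has just been excluded. ■

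Let $G_0$ be the disjoint union of complete graphs with $1,2,3,\dots$ vertices. It has no infinite clique. We can now answer the questions of the introduction.

**Theorem 7.2:** *For a Banach lattice $Y$, conditions* (a)–(e) *are equivalent:*

- (a) *$\ell(Y)<\infty$;*
- (b) *every order bounded admissible set has an admissible convex hull;*
- (c) *for every admissible $H$ and every $u\in K$, some $f\in K^*$ satisfies $f\ge1$ on $H\cap[0,u]$;*
- (d) *every admissible set has a scalarization;*
- (e) *$N_H$ is finite on $K$ for every countable order bounded admissible $H$.*

**Proof:** (a) ⇒ (b) follows from Propositions 4.2 and 2.2.

(b) ⇒ (c) follows from Proposition 2.2, since nonempty subsets of admissible sets are admissible.

(c) ⇒ (d): with $f$ as in (c) we have $N_H(u)\le f(u)$. So $N_H$ is finite, and it is a scalarization.

(d) ⇒ (e) is contained in Proposition 2.2.

(e) ⇒ (a): if $\ell(Y)=\infty$, apply Theorem 7.1 to $G_0$. The set $H=\{h_n\mid n\in\mathbb N\}\subset[0,u]$ is admissible, and $N_H(u)=\infty$. ■

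**Remark 7.3:** Condition (c) says that the weighted sum method always produces an $H$-efficient point. Let $a$ be a lower bound of $M$, let $x_0\in M$, and choose $f$ for $u=x_0-a$. Put $M_0=M\cap(x_0-K)$. Every $x\in M_0$ with $f(x)<\inf f(M_0)+1$ is $H$-efficient in $M$. Indeed, $y\in M$, $h\in H$ and $y\le x-h$ would imply $y\in M_0$ and $h\le u$, whence $f(y)\le f(x)-1$.

The length can be recovered from the size of sum bounds. In particular, the optimal constant below is always an integer or infinite, and it is the same for all equivalent lattice norms. For the existence of a uniform constant in the related problem on $c_0$-subsequences, see Knaust and Odell [10].

**Corollary 7.4:** *In a Banach lattice $Y$, the number $\ell(Y)-1$ is the infimum of the constants $C>0$ with the following property: whenever $\|u\|\le1$, $H\subset[0,u]$ and $\operatorname{co}H$ is not admissible, some sequence in $H$ has a sum bound of norm less than $C$. Here $\inf\emptyset=\infty$.*

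**Proof:** Every $C>\ell(Y)-1$ has the property, by Proposition 4.2.

If $0<C<\ell(Y)-1$, then $W(C)$ holds. Take the corresponding $G_0$-sequence under $v$. Every infinite set of vertices of $G_0$ contains an infinite independent set, so every sum bound of a subsequence has norm at least $C$. In particular, only finitely many terms vanish.

Let $H\subset[0,v]$ be the set of nonzero terms. No sequence in $H$ has a sum bound of norm less than $C$. The average over the clique of size $m$ has norm at most $1/m$, so $\operatorname{co}H$ is not admissible. ■

When real scalarizations fail, one may try ordinal values. An *ordinal scalarization* of $H$ is an increasing map $\varphi$ from $K$ to the ordinals with $\varphi(x+h)>\varphi(x)$ for all $x\in K$, $h\in H$. Every admissible $H$ has one, namely the rank function of the well-founded relation $x\prec y\iff y-x\in H+K$ on $K$.

For a sequence $(h_n)$ in $K\setminus\{0\}$ put $H_A=\{h_n\mid n\in A\}$, and consider the following subset of the Cantor space $2^{\mathbb N}$:
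$$\mathcal A=\{A\subset\mathbb N\mid A=\emptyset\text{ or }H_A\text{ is admissible}\}.$$

**Theorem 7.5:** *Let $Y$ be a Banach lattice.*

- (a) *If $\ell(Y)<\infty$, every admissible set has an ordinal scalarization with finite values, and $\mathcal A$ is an $F_\sigma$ set for every order bounded sequence.*
- (b) *If $\ell(Y)=\infty$, there are $u\in K$ and a sequence in $[0,u]\setminus\{0\}$ for which $\mathcal A$ is complete coanalytic, and hence not Borel. Moreover, for each countable ordinal $\alpha$ there is an admissible $H_A$ all of whose ordinal scalarizations satisfy $\varphi(u)\ge\alpha$.*

**Proof:** (a) Use $N_H$ as the scalarization. By Theorem 7.2 and Proposition 2.2, $\mathcal A$ is the union over $m$ of the sets $\{A\mid\|y\|\ge1/m\text{ for all }y\in\operatorname{co}H_A\}$. These are closed, since a violation involves only finitely many indices.

(b) Identify $\mathbb N$ with the set of finite sequences of natural numbers, and join two sequences when one properly extends the other. Apply Theorem 7.1. Then $\mathcal A$ consists of the sets with no infinite chain, so it is coanalytic. A tree belongs to $\mathcal A$ exactly when it is well founded, and the well-founded trees form a complete coanalytic set [8, Theorem 27.1].

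Let $T$ be a well-founded tree whose root has rank $\alpha$, and let $\varphi$ be an ordinal scalarization of $H_T$. For $t\in T$ put $y_t=u-\sum_{s\subset t}h_s$, where $s$ runs over the initial segments of $t$, including $t$. These form a clique, so $y_t\in K$. If $t'\in T$ is an immediate successor of $t$, then $y_t=y_{t'}+h_{t'}$, and hence $\varphi(y_t)>\varphi(y_{t'})$. By induction, $\varphi(y_t)$ is at least the rank of $t$. Therefore $\varphi(u)\ge\varphi(y_\emptyset)\ge\alpha$. ■

## 8. Particular Spaces and the Lattice Hypothesis

**Corollary 8.1:** *Let $\Omega$ be a nonempty compact Hausdorff space. The conditions of Theorem 7.2 hold in $C(\Omega)$ if and only if the derived set $\Omega^{(n)}$ is empty for some finite $n$. The least such $n$ is $\ell(C(\Omega))$.*

**Proof:** Chains of closed ideals correspond to chains of open sets $\emptyset=U_0\subset\dots\subset U_n=\Omega$. The quotients are the spaces $C_0(U_{j+1}\setminus U_j)$, and such a space is regular exactly when $U_{j+1}\setminus U_j$ is discrete.

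If all these sets are discrete, induction gives $\Omega^{(j)}\cap U_j=\emptyset$, so $\Omega^{(n)}=\emptyset$. Conversely, if $\Omega^{(n)}=\emptyset$, take $U_j=\Omega\setminus\Omega^{(j)}$. ■

Thus $\ell(c)=2$, and the set in Németh's example had to be unbounded. For the ordinal intervals, $\ell(C[0,\omega^n])=n+1$ and $\ell(C[0,\omega^\omega])=\infty$. A lattice of length $2$ without atoms is the space of convergent sequences in $L^p[0,1]$, $1\le p<\infty$. Its null sequences form a regular ideal with quotient $L^p[0,1]$.

**Corollary 8.2:** *A $\sigma$-Dedekind complete Banach lattice satisfies the conditions of Theorem 7.2 if and only if it is regular.*

**Proof:** A regular lattice has length $1$. A $\sigma$-Dedekind complete Banach lattice which is not regular contains a closed sublattice isomorphic to $\ell^\infty$ [13, Section 2.4]. Evaluation along a dense sequence embeds the lattice of Example 2.4 (a) isometrically in $\ell^\infty$. The image in $Y$ of the set of that example remains admissible, because the partial sums of every sequence in it are unbounded in norm. The function $N_H$ remains infinite at the image of $1$. ■

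For general normal cones, regularity does not imply condition (d) of Theorem 7.2, and (d) does not imply (b).

**Examples 8.3:** Let $X$ be a reflexive Banach lattice. Give $Y=\mathbb R\oplus_2X$ the closed pointed cone
$$K=\{(t,x)\mid\|x^-\|\le t\}.$$
If $0\le(s,y)\le(t,x)$, then $0\le s\le t$ and
$$\|y\|\le\|y^-\|+\|(y-x)^+\|+\|x\|\le t+\|x\|.$$
Thus $K$ is normal. A closed normal cone in a reflexive space is regular (see [11], [12] or [3, Examples 2.3]). Consequently
$$H=\{(0,x)\mid x\ge0,\ \|x\|=1\}$$
is admissible. It lies in $[0,u]$ for $u=(1,0)$.

(a) Let $X=(\bigoplus_n\ell^\infty_n)_2$. The unit vectors of the $n$-th summand show that $N_H(u)\ge n$. So $H$ has no scalarization, although $Y$ is regular.

(b) Let $X=\ell^2$. Averages of the unit basis vectors tend to $0$, so $\operatorname{co}H$ is not admissible. Nevertheless, every admissible $H'\subset K$ has a scalarization. To see this, let $\delta=\operatorname{dist}(0,H')>0$, fix $y\in K$, and let $R$ bound the norm on $[-y,y]$. If $h_1+\dots+h_n\le y$ with $h_i\in H'$, then $\|\sum_i\pm h_i\|\le R$ for all choices of signs. Since $Y$ is a Hilbert space, averaging the squares gives $n\delta^2\le R^2$. Hence $N_{H'}(y)$ is finite.
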